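# One Cutoff Is Not Enough: Blockwise Adaptive Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive reduced rank regression (ARRR) keeps the leading principal components of the features and then truncates the singular values of the fitted matrix. Every response factor that survives is therefore regressed on the same number of components. This paper determines the price of that restriction. With $n$ samples and $p$ responses, the price is a factor of order $1+\min\{p,n/p\}$ in out-of-sample error. In particular, nuclear norm regression can beat perfectly tuned ARRR by a factor of order $\sqrt n$. We then remove the loss by thresholding dyadic blocks of components separately. Given $3n$ samples and the noise level, the resulting algorithm matches every least squares method that uses $n$ samples and a nondecreasing singular value penalty, convex or not, up to an absolute constant and an additive $O(\sigma^2e^{-p}/n)$. The guarantee holds for every coefficient matrix and every Gaussian design, with no condition on eigenvalue decay, eigengaps or signal-to-noise ratio.

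## 1 Introduction

We study out-of-sample prediction in the model $y=Mx+\epsilon$, with $d$ features, $p$ responses and $n$ observations. When $dp$ is large compared with $n$, an estimator must decide both which directions of $x$ to use and which directions of $y$ to predict.

**Two ways to decide.**

(i) *Penalizing singular values.* Nuclear norm regression [17], rank-penalized regression [3] and reduced rank ridge regression [16] add a function of the singular values of $M$ to the squared error.

(ii) *Truncating twice.* The ARRR algorithm of Wu, Wong, Liu, Li and Kanade [21] keeps $k_1$ principal components of the features, whitens them, and keeps $k_2$ singular values of the fit. We call the retained directions of $y$ *response factors*.

**Earlier work.** Wu et al. argue that optimality should be proved for each individual $M$, against a benchmark family, while allowing the algorithm a constant factor more samples. Their benchmark inherits the cutoff $k_1$ from ARRR, so it cannot reveal whether a common cutoff is a good design. The later version of [21] and Zheng, Jedra and Proutière [22] give instance-dependent lower bounds in terms of singular values. These do not address the question either.

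For one response, a single cutoff is known to suffice. Principal component regression (PCR) is within a constant of ridge regression in fixed design [8]. In random design, gradient descent is within a constant of ridge regression [20]. The strongest result we know is by Kim, Fu, Bartlett, Lee and Wu [13]. For Gaussian design and bounded signal-to-noise ratio, they show that oracle-tuned PCR is, with probability $0.99$, within a constant of every fixed monotone spectral filter. All these competitors are linear in the responses. Singular value penalties are not, because they learn the factors and the shrinkage of each factor from the same data.

In sequence models, blockwise shrinkage is a classical way to compete with monotone linear filters [5]. Matsuda [15] applies singular value shrinkage blockwise and obtains exact adaptation over multivariate Sobolev ellipsoids. We take the idea of blocks from this literature.

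**Research questions and contributions.**

*Research Q1. What does a common cutoff cost?* It costs a factor of order $1+\min\{p,n/p\}$ (Theorems 3.1 and 4.4). The lower bound holds even if $k_1$, $k_2$ and the factors are chosen in hindsight, and ordinary nuclear norm regression witnesses it. The matching upper bound is attained by ARRR with sample splitting and a well-chosen cutoff. So a common cutoff is harmless when $p=O(1)$, and also when $p\gtrsim n$, as in the equity data of [21]. It is most harmful at $p\approx\sqrt n$.

*Research Q2. Can one fast algorithm match all singular value penalties?* Yes. BLOCK-ARRR uses one QR factorization and $O(\log n)$ SVDs, and needs no tuning once $\sigma$ is known. It competes with every rotation-equivariant algorithm that learns a basis of factors and applies a separate learned monotone filter to each (Theorem 4.4).

Compared with [13], this allows any number of responses, data-dependent filters and any signal-to-noise ratio. It also bounds the expected error and needs no oracle tuning. In exchange, we assume Gaussian noise of known variance and, as in [21], use a constant factor more samples.

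*Research Q3. How can the comparison avoid assumptions on the covariance?* We never compare sample eigenvectors with population eigenvectors. Instead, we show that the part of a fixed linear signal missed by the top $k\le n/8$ sample components has the same size in sample and out of sample, up to absolute constants (Proposition 4.1). Earlier analyses of PCR give bounds in terms of the population spectrum [11, 13] or limits in a proportional regime [9].

## 2 Preliminary

**Model.** Write $B=M^\top\in\mathbb R^{d\times p}$. Observations are independent copies of
$$x\sim\mathcal N(0,\Sigma),\qquad y=B^\top x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_p),$$
where $\Sigma\succ0$, $\sigma>0$, and $\epsilon$ is independent of $x$. The excess prediction error of $\hat B$ is $\mathrm{err}(\hat B)=\|\Sigma^{1/2}(\hat B-B)\|_F^2$. The *cost* of an algorithm is its expected error. Let $s_1\ge\dots\ge s_p\ge0$ be the singular values of $N=\Sigma^{1/2}B$, padded with zeros.

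**Notation.** We stack $n$ observations as $Y=XB+E$. Put $r=\min\{n,d\}$ and write the SVD as $X=\sum_{j\le r}\sqrt{\kappa_j}\,u_jv_j^\top$, with $\kappa_j$ decreasing. The matrices $U_k,V_k$ hold the first $k$ singular vectors, and $U=U_r$, $V=V_r$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The constants $c,C$, and those hidden in $\lesssim$, are absolute. "With high probability" means with probability at least $1-Ce^{-cn}$.

**Benchmark algorithms.**

**Definition 2.1.** An algorithm $\hat B(X,Y)$ is a *factor-wise filter* (FWF) if it has two properties.

1. For every orthogonal $O$, almost surely $\hat B(X,YO)=\hat B(X,Y)O$.
2. Almost surely there are an orthonormal basis $w_1,\dots,w_p$ of $\mathbb R^p$ and numbers $1\ge f_{i1}\ge\dots\ge f_{ir}\ge0$ such that
$$\hat Bw_i=\sum_{j\le r}f_{ij}\,\kappa_j^{-1/2}v_ju_j^\top Yw_i\qquad(i\le p).$$

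Let $\mathrm{OPT}_n$ be the infimum of the cost of an FWF with $n$ samples on the given instance $(\Sigma,B,\sigma)$.

The basis and the filters may depend on the data, and the infimum is taken separately for each instance. Property 1 prevents the true factors from being written into the algorithm.

ARRR is an FWF with $f_{ij}=1\{i\le k_2,\ j\le k_1\}$. PCR and gradient descent from zero with step at most $1/\kappa_1$ are also FWFs. The next lemma covers the penalized methods (proof in App. C).

**Lemma 2.2.** Let $\mathrm{pen}:\mathbb R^{d\times p}\to[0,\infty]$ be a lower semicontinuous, nondecreasing function of the singular values, with $\mathrm{pen}(0)=0$. Almost surely, $\frac12\|Y-XB'\|_F^2+\mathrm{pen}(B')$ has exactly one minimizer whose columns lie in the row space of $X$. This minimizer is an FWF.

The penalty may also be selected by cross-validated squared error, which is invariant under $Y\mapsto YO$.

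## 3 ARRR and the price of its single cutoff

**The algorithm.** Compute $V$ from one sample, and let $(X',Y')$ be the sample used for regression. The two samples may be equal, as in [21], or they may overlap or be disjoint. Whatever rules choose its two ranks, ARRR returns
$$\hat B_{k,W}=V_k(X'V_k)^+Y'W$$
for a cutoff $k$ and an orthogonal projection $W$ on $\mathbb R^p$.

**Why one cutoff can fail.** Suppose that $p-1$ factors depend only on the top $p$ components, while one factor needs $D\gg p$ components. Fitting each factor to its own depth takes about $p^2+D$ parameters. ARRR must discard the deep factor, discard many shallow ones, or fit about $pD$ parameters. The signal strengths can be chosen to make all three options equally bad.

**Theorem 3.1.** Let $C\le p\le n/C$ for a sufficiently large constant $C$, and let $\rho>0$. There is an instance with $d\le n/2$, $\lambda_i(\Sigma)\le i^{-\rho}$ for all $i$, and $\|N\|_F^2\le p\sigma^2/2$, on which the following hold.

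(i) Nuclear norm regression with $n$ samples and a suitable fixed weight has cost $\lesssim\sigma^2p^2/n$.

(ii) If each of the two samples used by ARRR has between $n$ and $n'$ observations, then
$$\mathbb E\min_{k,W}\mathrm{err}(\hat B_{k,W})\ \gtrsim\ \min\Big\{p,\frac np\Big\}\cdot\frac{\sigma^2p^2}{n'}.$$

The proof is in App. C. On this instance ARRR needs $\Omega(\min\{p,n/p\})$ times as many samples to catch up. The features satisfy the power law bound of [21], and the signal explains at most a third of the variance of $y$. The instance does not satisfy the normalization $\|M\|=O(1)$ adopted in the later version of [21].

## 4 Blockwise Adaptive Reduced Rank Regression

Let $\ell_b=2^bp$ for $b\ge0$. Partition $\{1,\dots,r\}$ into the blocks $I_0=\{j:j\le p\}$ and $I_b=\{j:\ell_{b-1}<j\le\ell_b\}$ for $b\ge1$.

> **BLOCK-ARRR**
>
> 1. Split $3n$ observations into $(X,Y)$ of size $n$ and $(X',Y')$ of size $2n$.
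> 2. Compute the ordered right singular vectors $V$ of $X$.
> 3. Factor $X'V=QR$, with $Q^\top Q=I_r$ and $R$ upper triangular. Set $\tilde\Theta=Q^\top Y'$.
> 4. In each row block $\tilde\Theta_{I_b}$, set the singular values below $10\sigma\sqrt{\ell_b}$ to zero. Call the result $\hat\Theta$.
> 5. Return $VR^{-1}\hat\Theta$.

We also define SPLIT-ARRR$(k)$. In step 4 it treats the first $k$ rows as one block, with threshold $10\sigma\sqrt{\max\{k,p\}}$, and sets the other rows to zero. Its output has the form $\hat B_{k,W}$.

The analysis has three components. We first compare training and test residuals of PCA (Sec. 4.1). We then bound the cost of both algorithms by the value of a "staircase" of cutoffs (Sec. 4.2). Finally we show that every FWF pays this value (Sec. 4.3).

### 4.1 Training and test residuals of PCA

For $w\in\mathbb R^p$, define
$$\delta_k(w)=\min_{v\in\mathrm{Span}(V_k)}|\Sigma^{1/2}(Bw-v)|^2,\qquad \hat\delta_k(w)=\min_{v\in\mathrm{Span}(V_k)}\frac1n|X(Bw-v)|^2 .$$
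Note that $n\hat\delta_k(w)=\sum_{j>k}(u_j^\top XBw)^2$.

**Proposition 4.1.** Let $p\le cn$. For every $\Sigma$ and $B$, with high probability,
$$c\,\delta_k(w)\le\hat\delta_k(w)\le C\,\delta_k(w)\qquad\text{for all }w\text{ and all }1\le k\le\min\{r,n/8\}.$$

**Interpretation.** The subspace $\mathrm{Span}(V_k)$ is fitted to $X$, can have far more than $n$ free parameters, and need not be close to any population eigenspace. Its training residual nevertheless has the right order, with no additive error.

**Analysis outline.** Given the top $k$ singular triples, the rest of $X$ is a Gaussian matrix tilted by eigenvalue repulsion. Without the tilt, $n\hat\delta_k$ would have mean exactly $(n-k)\delta_k$. We show that the sample spectrum is wide enough that the tilt shrinks this mean by at most a constant factor. The tilt is log-concave, which gives concentration. See App. D.

### 4.2 The staircase bound

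Let $L=\ell_{b_0}$, where $b_0$ is the absolute constant of Lemma F.4. Define
$$\Phi(X)=\min_{(w_i),(k_i)}\ \sum_{i\le p}\Big[\delta_{k_i}(w_i)+\frac{\sigma^2k_i}{n}1\{k_i>L\}\Big],\qquad \Psi=\sum_{a\le p}\min\Big\{s_a^2,\frac{\sigma^2p}{n}\Big\}.$$
The minimum is over orthonormal bases $(w_i)$ and cutoffs $0\le k_i\le r$. Thus $\Phi$ measures the cost of fitting each factor to its own depth, and $\Psi$ measures the cost of finding the factors. Put
$$\varepsilon_0=\sigma^2e^{-p}/n,\qquad \chi=1+\min\{p,r/p\}.$$

**Proposition 4.2.** Let $n\ge4$. Conditionally on $X$, BLOCK-ARRR has expected error $\lesssim\Phi+\Psi+\varepsilon_0$. For some $k$ depending on $X$ and the instance, SPLIT-ARRR$(k)$ has conditional expected error $\lesssim\chi(\Phi+\Psi)+\varepsilon_0$.

The reason is that a staircase has low rank on its deep blocks. See App. E.

### 4.3 Optimality of Blockwise Adaptive Reduced Rank Regression

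**Proposition 4.3.** On every instance, $\mathbb E\Phi+\Psi\lesssim\mathrm{OPT}_n+\varepsilon_0$.

**Analysis outline.** The full proof is in App. F.

*Step 1. Finding the factors.* A Cramér–Rao argument along rotations of $y$ shows that every FWF pays $\Psi$.

*Step 2. From test error to training error.* The test error of an FWF dominates the training error of a further shrunk filter, which is still monotone.

*Step 3. From filters to cutoffs.* For all factors and monotone filters simultaneously, training error dominates the training bias plus the charged variance of some hard cutoff.

*Step 4. Back to test error.* Proposition 4.1 turns the training bias $\hat\delta_k$ into $\delta_k$.

Propositions 4.2 and 4.3 together give the main result.

**Theorem 4.4.** For all $n\ge4$, all $d,p\ge1$ and every instance $(\Sigma,B,\sigma)$,
$$\mathrm{Cost}(\text{BLOCK-ARRR})\le C\Big(\mathrm{OPT}_n+\frac{\sigma^2e^{-p}}n\Big).$$
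With the cutoff of Proposition 4.2,
$$\mathrm{Cost}(\text{SPLIT-ARRR})\le C\Big(1+\min\Big\{p,\frac np\Big\}\Big)\Big(\mathrm{OPT}_n+\frac{\sigma^2e^{-p}}n\Big).$$

By Theorem 3.1 and Lemma 2.2, the factor in the second bound is optimal whenever it exceeds a sufficiently large constant. Some additive term is unavoidable in the first bound. Indeed, $\mathrm{OPT}_n=0$ at $B=0$, and an algorithm with zero cost there returns zero almost surely for every $B$.

## 5 Conclusion

With one response, a single PCA cutoff matches all monotone filters. With $p$ responses, it loses a factor of order $1+\min\{p,n/p\}$ in the worst case. Letting the rank vary across dyadic blocks removes this loss and gives one algorithm that matches every nondecreasing singular value penalty on every Gaussian instance. We have not optimized the constants. We leave open whether the sample splitting or the Gaussian assumptions can be removed.

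## References

[1] A. Argyriou, C. Micchelli, M. Pontil, Y. Ying. A spectral regularization framework for multi-task structure learning. *NIPS*, 2007.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.

[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[5] L. Cavalier, A. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 2001.

[6] Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.

[7] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

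[8] P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.

[9] A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

[10] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[11] L. Hucker, M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

[12] A. T. James. Normal multivariate analysis and the orthogonal group. *Ann. Math. Statist.*, 1954.

[13] J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] T. Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

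[16] A. Mukherjee, J. Zhu. Reduced rank ridge regression and its kernel extensions. *Stat. Anal. Data Min.*, 2011.

[17] S. Negahban, M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 2011.

[18] A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[19] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.

[20] J. Wu, P. Bartlett, S. Kakade, J. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.

[21] Q. Wu, F. M. F. Wong, Z. Liu, Y. Li, V. Kanade. Adaptive reduced rank regression. arXiv:1905.11566, 2019; later version in *NeurIPS*, 2020.

[22] F. Zheng, Y. Jedra, A. Proutière. Near-optimal rank adaptive inference of high dimensional matrices. arXiv:2510.08117.

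## A Notation table

- $\Sigma=\Lambda=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\cdots)$, without loss of generality.
- $X=G\Lambda^{1/2}$, where $G$ is standard Gaussian with columns $g_i$. Likewise $X'=G'\Lambda^{1/2}$.
- $K=XX^\top=\sum_i\lambda_ig_ig_i^\top$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n\ge0$.
- Subscripts $\le m$ and $>m$ restrict to those coordinates. For example, $K_{>m}=\sum_{i>m}\lambda_ig_ig_i^\top$. Beyond index $d$, we pad $\Lambda$ and $N$ with zeros and $G$ with independent Gaussian columns.
- $\delta_*=\sum_i\delta_r(w_i)$. This does not depend on the orthonormal basis, and $\delta_*\le\Phi$.

## B Building blocks

We use the following standard facts. Here $Z$ is an $a\times b$ standard Gaussian matrix with $a\ge b$.

**(B1)** [7] Each of the events $s_{\min}(Z)\le\sqrt a-\sqrt b-t$ and $\|Z\|\ge\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$.

**(B2)** (Bernstein's inequality on a net, as in [2].) Let $z_i$ be independent standard Gaussian vectors of dimension at most $n$, and let $\alpha_i\ge0$. With high probability,
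$$\Big\|\sum_i\alpha_i(z_iz_i^\top-I)\Big\|\lesssim\Big(n\sum_i\alpha_i^2\Big)^{1/2}+n\max_i\alpha_i .$$

**(B3)** [6; 10, Prop. A.3] For $b\ge2$,
$$\Pr[1/s_{\min}(Z)>t]\le\Big(\frac{e\sqrt a}{(a-b+1)t}\Big)^{a-b+1}.$$
Hence $\mathbb E\,s_{\min}(Z)^{-q}\lesssim a^{-q/2}$ for $q\in\{2,4,8\}$ whenever $a\ge2\max\{b,q\}$.

**(B4)** [4, 14] Suppose a random vector has density proportional to $e^{-|z|^2/2}$ times a log-concave function. Then every $1$-Lipschitz $F$ satisfies $\mathrm{Var}\,F\le1$ and $\Pr[|F-\mathbb EF|\ge t]\le2e^{-t^2/2}$.

**(B5)** [12] In SVD coordinates with singular values $t_1>t_2>\cdots$, Lebesgue measure on $n\times d$ matrices is proportional to
$$\prod_jt_j^{|n-d|}\prod_{i<j}(t_i^2-t_j^2)\,dt\,dU\,dV,$$
where $dU,dV$ are the uniform measures on orthonormal frames.

The next lemma is a form of the oracle inequality in [3].

**Lemma B.1.** Let $\hat\Theta$ be obtained by hard thresholding the singular values of $\Theta+Z_1+Z_2$ at $\tau$, where $\|Z_1\|\le\tau/2$. Then for every $\Theta^\circ$,
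$$\|\hat\Theta-\Theta\|_F^2\lesssim\|\Theta^\circ-\Theta\|_F^2+\tau^2\,\mathrm{rank}(\Theta^\circ)+\|Z_2\|_F^2 .$$

*Proof.* Absorbing $Z_2$ into $\Theta$ and using the triangle inequality, we may assume $Z_2=0$. Let $x,x^\circ$ be the Frobenius distances of $\hat\Theta,\Theta^\circ$ from $\Theta$, and let $q,q^\circ$ be their ranks. Thresholding minimizes squared distance plus $\tau^2$ times rank. Therefore
$$x^2+\tau^2q\le(x^\circ)^2+\tau^2q^\circ+\tau\sqrt{q+q^\circ}\,(x+x^\circ).$$
The last term is at most $\tau^2(q+q^\circ)+(x^2+(x^\circ)^2)/2$. So $x^2\le3(x^\circ)^2+4\tau^2q^\circ$. ∎

## C Missing proofs for Sections 2 and 3

### C.1 Proof of Lemma 2.2

Projecting the columns of $B'$ onto the row space of $X$ preserves $XB'$ and does not increase any singular value. On the row space, put $\theta=U^\top XB'$. The problem becomes
$$\min_\theta\ \tfrac12\|U^\top Y-\theta\|_F^2+\varphi(\theta),$$
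with $\varphi\ge0$ lower semicontinuous and $\varphi(0)=0$. So a minimizer exists. Every minimizer is a subgradient at $U^\top Y$ of the finite convex function $z\mapsto\sup_\theta[\langle z,\theta\rangle-\frac12\|\theta\|_F^2-\varphi(\theta)]$. This function is differentiable almost everywhere, which gives uniqueness. Property 1 follows from uniqueness and the invariance of the objective.

For property 2 we use a matrix ridge representation, in the spirit of [1]. Let $\mathcal R$ be the range of $\hat B^\top$. By monotonicity of the penalty, $\hat B$ minimizes the squared error over the convex set of matrices $B'$ that vanish on $\mathcal R^\perp$ and satisfy $B'^\top B'\preceq\hat B^\top\hat B$. On $\mathcal R$, the point $B'=0$ is strictly feasible. Hence there is a Lagrange multiplier $A\succeq0$ on $\mathcal R$ with $X^\top(Y-X\hat B)=\hat BA$ on $\mathcal R$.

If $Aw=\mu w$, then $(X^\top X+\mu I)\hat Bw=X^\top Yw$. This is the filter $f_j=\kappa_j/(\kappa_j+\mu)$. On $\mathcal R^\perp$ we use $f=0$. ∎

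### C.2 Proof of Theorem 3.1

**The instance.** Let $D$ be the largest even integer at most $\min\{p^2,n/4\}$. For large $C$ we have $D\ge8p$ and $d:=p+D\le n/2$. Put $s^2=\sigma^2D/n$ and $\Lambda_1=\mathrm{diag}(i^{-\rho})_{i\le p}$. Define
$$\Lambda=\begin{pmatrix}\Lambda_1&\\&\eta I_D\end{pmatrix},\quad N=\begin{pmatrix}N_1\\N_2\end{pmatrix},\quad N_1=s\,\mathrm{diag}(0,1,\dots,1),\quad N_2=\sqrt p\,s\,e_1e_1^\top .$$
All $p$ singular values of $N$ are at least $s$, and $\|N\|_F^2\le2ps^2\le p\sigma^2/2$. Let $\mu=9\sigma\sqrt{nD}$. Choose $0<\eta\le d^{-\rho}$ so small that $\mu\sqrt\eta\,\|\Lambda_1^{-1/2}N_1\|_*\le\sigma^2$.

**Part (i).** Use the penalty $\mu\sqrt\eta\,\|B'\|_*$. Let $\Delta=\Lambda^{1/2}(\hat B-B)$. Split $\Delta$ into $\Delta_1,\Delta_2$ and $G$ into $G_1,G_2$ according to the two feature blocks. The penalty at $\hat B$ is at least $\mu\|N_2+\Delta_2\|_*$, and the penalty at $B$ is at most $\mu\|N_2\|_*+\sigma^2$. Hence
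$$\tfrac12\|G\Delta\|_F^2\le\langle G^\top E,\Delta\rangle+\mu\big(\|N_2\|_*-\|N_2+\Delta_2\|_*\big)+\sigma^2 .$$
As in [17], let $\Delta'$ keep only the first row and the first column of $\Delta_2$. It has rank at most two, and $\|N_2+\Delta_2-\Delta'\|_*=\|N_2\|_*+\|\Delta_2-\Delta'\|_*$. So
$$\|\Delta_2\|_*+\|N_2\|_*-\|N_2+\Delta_2\|_*\le2\|\Delta'\|_*\le3\|\Delta\|_F .$$
It follows that $\frac12s_{\min}(G)^2\|\Delta\|_F^2\le J\|\Delta\|_F+\sigma^2$, where
$$J=\|G_1^\top E\|_F+3\mu+\|G_2^\top E\|_F\,1\{\|G_2^\top E\|>\mu\}.$$
Apply (B1) to $E$, and then to $G_2^\top$ restricted to the column space of $E$. This gives $\Pr[\|G_2^\top E\|>\mu]\le2e^{-D/2}$. Since $p\le D\le p^2$, we obtain $\mathbb EJ^4\lesssim(\sigma^2np^2)^2$. By Cauchy–Schwarz and (B3),
$$\mathbb E\|\Delta\|_F^2\lesssim\mathbb E\big[J^2s_{\min}(G)^{-4}+\sigma^2s_{\min}(G)^{-2}\big]\lesssim\sigma^2p^2/n .$$

**Part (ii).** There are three cases.

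*Case 1: $\mathrm{rank}\,W\le p/2$.* The Eckart–Young theorem gives an error of at least $ps^2/2$.

*Case 2: $k\le D/2$.* The error is at least $\delta_{D/2}(e_1)$. Let $P$ be the orthogonal projection onto $\mathrm{Span}(\Lambda^{1/2}V_{D/2})$. The law of the features is invariant under rotations of the last $D$ coordinates. So the corresponding block of $\mathbb EP$ is a multiple of $I_D$, and its trace is at most $D/2$. Thus $\mathbb E\delta_{D/2}(e_1)\ge ps^2/2$. Since $\delta_{D/2}(e_1)\le ps^2$, it is at least $ps^2/4$ with probability at least $1/3$.

*Case 3: $k>D/2$ and $\mathrm{rank}\,W>p/2$.* Let $\bar Q$ be an orthonormal basis of $\mathrm{Span}(X'V_{D/2})$, and let $E'=Y'-X'B$. Then
$$\bar Q^\top X'(\hat B_{k,W}-B)W=\bar Q^\top E'W .$$
Hence $\|G'\|^2\,\mathrm{err}(\hat B_{k,W})\ge\frac p2\,s_{\min}(\bar Q^\top E')^2$. The matrix $\bar Q$ depends only on the features, so $\bar Q^\top E'/\sigma$ is a $(D/2)\times p$ standard Gaussian matrix. By (B1), with probability at least $11/12$, the error is $\gtrsim\sigma^2pD/n'$ for all such $k,W$.

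With probability at least $1/4$, the three bounds hold together. Each is $\gtrsim\sigma^2pD/n'$, and $pD\gtrsim p^2\min\{p,n/p\}$. ∎

## D Analysis of the PCA residuals

This section proves Proposition 4.1. We may assume that $n$ is large. By a union bound, we may fix $k$. If $k=d$, both residuals vanish, so assume $k<d$.

**Step 1. The conditional law.** Let $\mathcal F$ be generated by $(\kappa_j,u_j,v_j)_{j\le k}$. Choose orthonormal complements $U_\perp,V_\perp$ of $U_k,V_k$ as functions of $\mathcal F$, in such a way that
$$S=(V_\perp^\top\Sigma^{-1}V_\perp)^{-1}$$
is diagonal. Define $H$ by $U_\perp^\top XV_\perp=HS^{1/2}$. The eigenvalues of $HSH^\top$ are $\kappa_{k+1},\dots,\kappa_n$.

The quantity $\delta_k(w)$ is the minimum of $z^\top\Sigma z$ subject to $V_\perp^\top z=V_\perp^\top Bw$. Therefore
$$\delta_k(w)=|\alpha|^2,\qquad n\hat\delta_k(w)=|H\alpha|^2,\qquad\text{where }\alpha=S^{1/2}V_\perp^\top Bw.\tag{1}$$

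Apply (B5) to $X$ and to $U_\perp^\top XV_\perp$, whose dimensions have the same difference. Up to $\mathcal F$-measurable factors, the ratio of the two Jacobians is $\prod_{i\le k<j\le r}(\kappa_i-\kappa_j)$. Also, $\mathrm{tr}(X\Sigma^{-1}X^\top)$ equals $\|H\|_F^2$ plus an $\mathcal F$-measurable term. So the density of $H$ given $\mathcal F$ is proportional to
$$e^{-\|H\|_F^2/2}\prod_{i\le k}\det(\kappa_iI-HSH^\top)\ 1\{HSH^\top\prec\kappa_kI\}.\tag{2}$$
The map $H\mapsto HSH^\top$ is convex in the semidefinite order, and $\log\det$ is increasing and concave. Thus (B4) applies to (2).

**Step 2. The spectrum is wide.** Let $h=\lfloor n/8\rfloor$. We claim that, for an absolute $c_0>0$, the event
$$\Omega=\{\kappa_k-\kappa_{n-h+1}\ge c_0n\|S\|\}$$
has high probability. Put
$$m=\lfloor n/2\rfloor,\qquad\gamma=\sum_{i>m}\lambda_i,\qquad\tau=\sum_{i>m}\lambda_i^2,\qquad\omega^2=n(\tau+n\lambda_m^2).$$
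By (B1) and (B2), with high probability,
$$s_{\min}(G_{\le m})\gtrsim\sqrt n,\qquad\|K_{>m}-\gamma I\|\le C\omega,\qquad\|G_{>m}\Lambda_{>m}\|\lesssim\omega/\sqrt n .\tag{3}$$
Let $\zeta=(\kappa_k-\gamma)_++C\omega$.

*(a) We have $n\|S\|\lesssim\zeta$.* By definition, $\|S\|$ is the maximum of $|v|^2$ over vectors $v=\Lambda^{1/2}z$ with $|z|=1$ and $v\perp V_k$. For such a $v$, the vector $a=Xv=G\Lambda z$ is orthogonal to $U_k$. So
$$|X_{\le m}^\top a|^2=a^\top(K-K_{>m})a\le\zeta|a|^2 .$$
Expanding $|a|^2=\langle X_{\le m}^\top a,v_{\le m}\rangle+\langle a,G_{>m}\Lambda_{>m}z_{>m}\rangle$ gives $|a|\le\sqrt\zeta\,|v|+C\omega/\sqrt n$.

In the other direction, (3) gives $|a|\ge c\sqrt n\,|(\Lambda z)_{\le m}|-C\omega/\sqrt n$. Moreover $|v|^2=\langle z,\Lambda z\rangle\le|(\Lambda z)_{\le m}|+\omega/n$. Together these bounds give $n|v|^2\lesssim\sqrt{n\zeta}\,|v|+\omega$, which proves (a).

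*(b) We have $\kappa_k-\kappa_{n-h+1}\gtrsim\omega$.* Let $q=\lfloor n/4\rfloor$, and let $\theta$ be the midpoint of $[\kappa_{n-h+1},\kappa_k]$. At most $k+h-2<q$ eigenvalues of $K$ lie outside this interval. So the $q$-th singular value of $K-\theta I$, and hence of any submatrix, is at most half the length of the interval.

Let $G^{(1)}$ be the first $q$ rows of $G$, and $G^{(2)}$ the other rows. The off-diagonal block $G^{(1)}\Lambda G^{(2)\top}$ is such a submatrix. Given $G^{(1)}$, it has the law of $A^{1/2}Z$, where $A=G^{(1)}\Lambda^2G^{(1)\top}$ and $Z$ is a $q\times(n-q)$ standard Gaussian matrix.

With high probability, the first $m\ge2q$ features give $A\succeq cn\lambda_m^2I$ by (B1). The other features give $A\succeq(\tau/2-Cn\lambda_m^2)I$ by (B2). A convex combination of the two bounds gives $A\succeq c(\omega^2/n)I$. Since $s_{\min}(Z)\gtrsim\sqrt n$ with high probability, (b) follows.

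Finally, $K_{\le m}$ has rank at most $m$, so $\kappa_{n-h+1}\le\kappa_{m+1}\le\gamma+C\omega$. With (b), this gives $\zeta\lesssim\kappa_k-\kappa_{n-h+1}$. The claim now follows from (a).

**Step 3. No column of $H$ is short on average.** Let $z$ be a column of $H$, let $s$ be the matching diagonal entry of $S$, and let $K_-=HSH^\top-szz^\top$. Condition on $\mathcal F$ and on the other columns. By (2), the density of $z$ is proportional to
$$e^{-|z|^2/2}\prod_{i\le k}(1-q_i(z))\quad\text{on }\{q_k<1\},\qquad q_i(z)=s\,z^\top(\kappa_iI-K_-)^{-1}z .$$
It vanishes on the boundary of this ellipsoid. So for every smooth vector field $\psi$, the divergence theorem gives
$$\mathbb E\,\mathrm{div}\,\psi=\mathbb E\langle\psi,z\rangle+\mathbb E\sum_{i\le k}\frac{\langle\psi,\nabla q_i\rangle}{1-q_i}.\tag{4}$$
Taking $\psi=z$ gives $n-k=\mathbb E|z|^2+2\,\mathbb E\sum_iq_i/(1-q_i)$. Hence
$$\mathbb E|z|^2\le n,\qquad\mathbb E\sum_{i\le k}\frac1{1-q_i}\le k+\frac{n-k}2\le n.\tag{5}$$

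Suppose now that $K_-$ has $h$ eigenvalues that are at most $\kappa_k-c_0n\|S\|$. Let $P$ project onto the corresponding eigenvectors, and take $\psi=Pz/(|Pz|^2+\eta)$ with $\eta>0$. Then
$$\mathrm{div}\,\psi\ge\frac{h-2}{|Pz|^2+\eta},\qquad\langle\psi,z\rangle\le1,\qquad\langle\psi,\nabla q_i\rangle\le\frac2{c_0n}.$$
By (4) and (5), $(h-2)\,\mathbb E(|Pz|^2+\eta)^{-1}\le1+2/c_0$. Applying Jensen's inequality and letting $\eta\to0$ gives $\mathbb E|z|^2\gtrsim n$.

The supposition depends only on the conditioning variables. It holds on $\Omega$, because $K_-\preceq HSH^\top$. Therefore every column satisfies
$$cn\Pr[\Omega\mid\mathcal F]\le\mathbb E[|z|^2\mid\mathcal F]\le n .$$
By Step 2 and Markov's inequality, $\Pr[\Omega\mid\mathcal F]\ge1/2$ with high probability.

**Step 4. Concentration.** Condition on such a value of $\mathcal F$. The density (2) is invariant under changing the sign of any column, so $\mathbb EH^\top H$ is diagonal. Thus $cn\le\mathbb E|H\alpha|^2\le n$ for every unit vector $\alpha$. By (B4), $c\sqrt n\le|H\alpha|\le2\sqrt n$ with high probability.

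The vectors $\alpha$ in (1) lie in an $\mathcal F$-measurable subspace of dimension at most $p$. Its unit sphere has a net of sufficiently small constant mesh with at most $C^p$ points. For $p\le cn$, a union bound over the net extends both estimates to the whole subspace, with different constants. By (1), this proves the proposition. ∎

## E Missing proofs for the staircase bound

This section proves Proposition 4.2. We condition on $X$ throughout.

**Reduction to denoising.** Take the QR factorization $\Sigma^{1/2}V=Q_0R_0$. Put $\theta=Q_0^\top N$ and $N_\perp=N-Q_0\theta$. Then
$$\delta_k(w)=|(\theta w)_{>k}|^2+|N_\perp w|^2,\qquad\|N_\perp\|_F^2=\delta_* .$$
The matrix $\Gamma=G'Q_0$ is a $2n\times r$ standard Gaussian matrix, independent of $G'N_\perp$. We have $\Gamma=QR_1$, where $R_1=RR_0^{-1}$ is upper triangular. With $\Theta=R_1\theta$ and $E'=Y'-X'B$,
$$\tilde\Theta=\Theta+Q^\top E'+Q^\top G'N_\perp,\qquad\mathrm{err}(VR^{-1}\hat\Theta)\le\delta_*+\frac{\|\hat\Theta-\Theta\|_F^2}{s_{\min}(\Gamma)^2}.\tag{6}$$
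Because $R_1$ is upper triangular,
$$|(\Theta w)_{>k}|^2\le\|\Gamma\|^2\delta_k(w).\tag{7}$$
Also, the $a$-th singular value of any row block of $\Theta$ is at most $\|\Gamma\|s_a$.

**The noise.** Condition on $\Gamma$ as well. Then $Q^\top E'/\sigma$ is standard Gaussian, and $\mathbb E\|Q^\top G'N_\perp\|_F^2=r\delta_*$. By (B1), block $b$ of $Q^\top E'$ has spectral norm above $5\sigma\sqrt{\ell_b}$ with probability at most $e^{-9\ell_b/2}$.

We apply Lemma B.1 to each block. We put into $Z_2$ the block of $Q^\top G'N_\perp$, together with the block of $Q^\top E'$ when its norm is too large. By Cauchy–Schwarz, the expected total contribution of the $Z_2$ terms is
$$\lesssim n\delta_*+\sigma^2\sum_b\ell_b^2e^{-9\ell_b/4}\lesssim n(\Phi+\varepsilon_0).$$

**Shallow blocks.** For $b\le b_0$, take $\Theta^\circ$ to be the best SVD truncation of $\Theta_{I_b}$. Each of these constantly many blocks contributes
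$$\lesssim\sum_a\min\{\|\Gamma\|^2s_a^2,\ \sigma^2p\}\le(\|\Gamma\|^2+n)\Psi .$$

**Deep blocks.** Let $(w_i),(k_i)$ attain $\Phi$. For $b>b_0$, take
$$\Theta^\circ=\Theta_{I_b}\sum_{i:\,k_i>\ell_{b-1}}w_iw_i^\top .$$
By (7), the approximation errors sum to at most $\|\Gamma\|^2\sum_i\delta_{k_i}(w_i)$. The rank terms sum to at most
$$100\sigma^2\sum_i\sum_{b>b_0}\ell_b\,1\{\ell_{b-1}<k_i\}\le400\sigma^2\sum_ik_i1\{k_i>L\}.$$

Altogether, $\mathbb E[\|\hat\Theta-\Theta\|_F^2\mid\Gamma]\lesssim(\|\Gamma\|^2+n)(\Phi+\Psi+\varepsilon_0)$. For $n\ge4$, (B1), (B3) and Cauchy–Schwarz give $\mathbb E[(\|\Gamma\|^2+n)/s_{\min}(\Gamma)^2]\lesssim1$. With (6), this proves the bound for BLOCK-ARRR.

**One block.** The same argument applies to SPLIT-ARRR$(k)$. We compare two choices of $k$.

- Take $k=r$. The best SVD truncation gives expected error $\lesssim\delta_*+(1+r/p)\Psi+\varepsilon_0$.
- Take $k=\max\{1,k_1,\dots,k_p\}$. By (7), the discarded rows contribute $\lesssim\Phi$. If $k\le L$, the retained block contributes $\lesssim\Psi$. If $k>L$, the choice $\Theta^\circ=\Theta_{\le k}$ contributes $\lesssim\sigma^2pk/n\le p\Phi$. So the expected error is $\lesssim p\Phi+\Psi+\varepsilon_0$.

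The better of the two choices gives the claim. ∎

## F Optimality of BLOCK-ARRR

### F.1 Two costs that every FWF pays

Information inequalities on the orthogonal group have been used for PCA in [19]. The later version of [21] has a local minimax bound over matrices with given singular values. Here a short direct argument suffices.

**Lemma F.1.** If $p\ge2$, every algorithm with property 1 of Definition 2.1 has cost at least $\Psi/24$.

*Proof.* Assume that the cost is finite. Rotate the responses so that $N^\top N=\mathrm{diag}(s_a^2)$. Let $\hat N=\Sigma^{1/2}\hat B$ and $\bar N=\mathbb E\hat N$, and let $m_a$ be the norm of column $a$ of $\bar N$. Under the parameter $BO$, the data have the law of $(X,YO)$, so the mean of $\hat N$ is $\bar NO$.

For $a<b$, let $A_{ab}=e_ae_b^\top-e_be_a^\top$, and differentiate along $O=\exp(tA_{ab})$ at $t=0$. The Gaussian likelihood ratio is differentiable in $L^2$ there, so
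$$\mathbb E[\hat NS_{ab}]=\bar NA_{ab},\qquad S_{ab}=\sigma^{-2}\langle E,GNA_{ab}\rangle .$$
The scores $S_{ab}$ are centered and orthogonal, with variances $n(s_a^2+s_b^2)/\sigma^2$. Put $\nu_a=\sigma^2(p-a)/(2n)$. Bessel's inequality gives
$$\mathbb E\|\hat N-\bar N\|_F^2\ge\frac{\sigma^2}n\sum_{a<b,\ s_a>0}\frac{m_a^2+m_b^2}{s_a^2+s_b^2}\ge\sum_{a:\,s_a>0}\nu_a\frac{m_a^2}{s_a^2}.$$
The squared bias is at least $\sum_a(s_a-m_a)^2$. Minimizing over each $m_a$ shows that the cost is at least $\frac12\sum_a\min\{s_a^2,\nu_a\}$. For $a\le\lceil p/2\rceil$ we have $\nu_a\ge\sigma^2p/(6n)$, and these indices carry at least half of $\Psi$. ∎

**Lemma F.2.** Every FWF satisfies $\mathrm{err}(\hat B)\ge\delta_*$. Moreover, $\mathbb E\delta_*\ge\frac12\|N_{>2n}\|_F^2$.

*Proof.* The first claim holds because the columns of $\hat B$ lie in $\mathrm{Span}(V)$.

For the second, assume $d>2n$. Then $\delta_*=\|(I-P)N\|_F^2$, where $P$ projects onto the range of $\Lambda G^\top$. By sign symmetry, $\mathbb EP$ is diagonal. Its entries are the expectations of
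$$P_{ii}=\frac{x_i}{1+x_i},\qquad x_i=\lambda_i^2g_i^\top\Big(\sum_{l\ne i}\lambda_l^2g_lg_l^\top\Big)^{-1}g_i .$$
Exchanging $g_i$ and $g_j$ shows that $\mathbb EP_{ii}\ge\mathbb EP_{jj}$ for $i<j$. Since $\mathrm{tr}\,P=n$, we get $\mathbb EP_{ii}\le n/i\le1/2$ for $i>2n$. ∎

### F.2 From test error to training error

The next lemma uses the observation of [2, 18] that low-variance features act like an additional ridge penalty. Define
$$\Upsilon=\|N_{>2n}\|_F^2+\frac1n\|G_{>4n}N_{>4n}\|_F^2 .$$
By Lemma F.2, $\mathbb E\Upsilon\le4\,\mathbb E\delta_*$.

**Lemma F.3.** Let $\gamma=\lambda_{\min}(K_{>4n})$, so that $0\le\gamma\le\kappa_r$. With high probability, for all $A\in\mathbb R^{n\times p}$,
$$\frac1n\|XB-(K-\gamma I)A\|_F^2\lesssim\mathrm{err}(X^\top A)+\Upsilon .$$

*Proof.* Let $\Delta=N-\Lambda G^\top A$, so that $\mathrm{err}(X^\top A)=\|\Delta\|_F^2$. We have
$$XB-(K-\gamma I)A=G_{\le4n}\Delta_{\le4n}+G_{>4n}N_{>4n}-(K_{>4n}-\gamma I)A .$$
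The first two terms are controlled by (B1) and the definition of $\Upsilon$.

For the third term, let $\beta=\sum_{i>4n}\lambda_i^2+n\lambda_{4n}^2$. By (B2), $\|K_{>4n}-\gamma I\|^2\lesssim n\beta$. Apply (B1) to the features in $(2n,4n]$ and (B2) to the later ones, as in Step 2(b) of App. D. This gives $G_{>2n}\Lambda_{>2n}^2G_{>2n}^\top\succeq c\beta I$. Hence
$$\|(K_{>4n}-\gamma I)A\|_F^2\lesssim n\|(\Lambda G^\top A)_{>2n}\|_F^2\le2n\big(\|\Delta\|_F^2+\|N_{>2n}\|_F^2\big).\qquad∎$$

### F.3 From filters to cutoffs

**Lemma F.4.** There is an absolute integer $b_0\ge1$ such that the following holds with $L=\ell_{b_0}$. Fix $T\in\mathbb R^{r\times p}$, and let $\Xi\in\mathbb R^{r\times p}$ be standard Gaussian. With probability at least $1/2$, for every unit vector $w$ and every sequence $1\ge f_1\ge\dots\ge f_r\ge0$, there is $k\in\{1,\dots,r\}$ with
$$\sum_{j>k}t_j^2+\sigma^2k\,1\{k>L\}\ \lesssim\ \mathcal L:=\sum_j\big((1-f_j)t_j-\sigma f_j\xi_j\big)^2,$$
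where $t=Tw$ and $\xi=\Xi w$.

*Proof.* If $r\le L$, take $k=r$. Otherwise, call block $b\ge b_0$ *full* if $\ell_b\le r$. Block $b_0$ is full. We first show that with probability at least $1/2$, for all $b\ge b_0$,
$$\|\Xi_{I_b}\|\le3\sqrt{\ell_b/2},\qquad\text{and, if $b$ is full,}\qquad\inf_{|w|=1}\ \sum_{j\in I_b:\,t_j\xi_j\le0}\xi_j^2\ge\frac{\ell_b}{32}.\tag{8}$$

Let $l=\ell_b/2$. The first bound fails with probability at most $e^{-l/2}$. For the second, fix a unit vector $w$ and signs $\pi_j$. The norm of the negative part of $(\pi_j\xi_j)_{j\in I_b}$ is $1$-Lipschitz in $\Xi$ and has second moment $l/2$. So it is at least $\sqrt l/2$, except with probability $2e^{-cl}$.

As $w$ varies, the signs of $(t_j)_{j\in I_b}$, with zero counted as positive, form at most $(el/p)^p$ patterns by Sauer's lemma. Take a union bound over these patterns and over a $1/12$-net of the sphere with at most $25^p$ points. Passing from the net to the sphere loses at most $\sqrt l/4$. This proves (8) for block $b$, with failure probability at most $2(25el/p)^pe^{-cl}+e^{-l/2}$. These probabilities sum to less than $1/2$ when $b_0$ is large.

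Assume (8). If $t_j\xi_j\le0$, the $j$-th term of $\mathcal L$ is at least $\sigma^2f_j^2\xi_j^2$. By monotonicity,
$$\sigma^2\sum_{b\text{ full}}\ell_bf_{\ell_b}^2\lesssim\mathcal L.\tag{9}$$
Every nonempty block $b>b_0$ follows a full block, and $f_j\le f_{\ell_{b-1}}$ on it. So (8) and (9) give
$$\sigma^2\sum_{j>L}f_j^2\xi_j^2\lesssim\mathcal L.\tag{10}$$

Let $k$ be the first endpoint $\ell_b$ of a full block with $f_{\ell_b}<1/2$. If there is none, let $k=r$. If $k>L$, some full block has $\ell_b\ge k/2$ and $f_{\ell_b}\ge1/2$, so (9) gives $\sigma^2k\lesssim\mathcal L$. For $j>k$ we have
$$|t_j|/2\le|(1-f_j)t_j-\sigma f_j\xi_j|+\sigma f_j|\xi_j| .$$
Since $k\ge L$, (10) gives $\sum_{j>k}t_j^2\lesssim\mathcal L$. ∎

### F.4 Proof of Proposition 4.3

Fix an FWF $\hat B$ with cost $\mathcal C$. Lemma F.2 gives $\mathbb E\delta_*\le\mathcal C$. We also have $\Psi\lesssim\mathcal C+\varepsilon_0$. For $p\ge2$ this is Lemma F.1, and for $p=1$ it holds because $\Psi\le\sigma^2/n$. It remains to bound $\mathbb E\Phi$.

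**A crude bound.** Let $(w_a)$ be the right singular vectors of $N$. Take $k_a=r$ if $s_a>\sigma$, and $k_a=0$ otherwise. This gives
$$\Phi\le\delta_*+\sum_a\min\{s_a^2,\sigma^2\}\le\delta_*+\max\{1,n/p\}\,\Psi.\tag{11}$$
This proves the proposition when $p>cn$. So assume $p\le cn$, with $c$ small enough that Proposition 4.1 applies and $L\le n/8$.

Let $\mathcal G$ be the event that the conclusions of Proposition 4.1 and Lemma F.3 hold. It depends only on the features. By (11),
$$\mathbb E[\Phi1_{\mathcal G^c}]\le\mathbb E\delta_*+Cne^{-cn}\Psi\lesssim\mathcal C+\varepsilon_0 .$$

**The main event.** Fix features in $\mathcal G$. Let $(w_i),(f_{ij})$ be as in Definition 2.1. Then $\hat B=X^\top A$, where $Aw_i=\sum_jf_{ij}\kappa_j^{-1}u_ju_j^\top Yw_i$. With $\gamma$ from Lemma F.3,
$$(K-\gamma I)Aw_i=\sum_j\tilde f_{ij}\,u_ju_j^\top Yw_i,\qquad\tilde f_{ij}=f_{ij}\Big(1-\frac\gamma{\kappa_j}\Big).$$
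The numbers $\tilde f_{ij}$ lie in $[0,1]$ and are nonincreasing in $j$.

Apply Lemma F.4 with $T=U^\top XB$ and $\Xi=U^\top E/\sigma$. Its conclusion is uniform, so it covers the data-dependent pairs $(w_i,\tilde f_{i\cdot})$. The corresponding values of $\mathcal L$ sum to $\|XB-(K-\gamma I)A\|_F^2$. By Lemma F.3, with probability at least $1/2$ over $E$, there are cutoffs $k_i$ with
$$\sum_i\Big[\hat\delta_{k_i}(w_i)+\frac{\sigma^2k_i}n1\{k_i>L\}\Big]\lesssim\mathrm{err}(\hat B)+\Upsilon .$$

If $k_i\le n/8$, Proposition 4.1 gives $\delta_{k_i}(w_i)\lesssim\hat\delta_{k_i}(w_i)$. If $k_i>n/8$, replace $k_i$ by $r$. Since $k_i>L$ in this case, the second term grows by a factor of at most $8$. The residuals $\delta_r(w_i)$ of the replaced indices sum to at most $\delta_*\le\mathrm{err}(\hat B)$.

Thus $\Phi\lesssim\mathrm{err}(\hat B)+\Upsilon$ with conditional probability at least $1/2$. Both $\Phi$ and $\Upsilon$ depend only on $X$, so
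$$\Phi\lesssim\mathbb E[\mathrm{err}(\hat B)\mid X]+\Upsilon\qquad\text{on }\mathcal G .$$
Taking expectations and using $\mathbb E\Upsilon\le4\mathcal C$ gives $\mathbb E[\Phi1_{\mathcal G}]\lesssim\mathcal C$. Taking the infimum over all FWFs proves Proposition 4.3, and with it Theorem 4.4. ∎
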